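# Detecting changes in a Hawkes network from the events of a single node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-point detectors for events over networks usually read every node. We ask how quickly a change can be detected when only one node is recorded. We consider stable linear Hawkes networks with a known exponential kernel, bounded in-degree and positive base rates. Near the recorded node, both before and after the change, nodes are self-exciting and their incoming weights are separated. Suppose the pre-change weights are drawn independently from bounded densities, on any such graph. With high probability, one sliding-window procedure then detects *every* change of fixed size within $r$ hops of the recorded node, measured up to relabeling of hidden nodes, with delay $\exp(O(r^8))\log\gamma$. Here $\gamma$ is the required average run length, and the bound does not depend on the size of the network. One node therefore monitors an entire network of logarithmic radius with quasi-polynomial delay. Polynomial delay is impossible, already on binary trees. For worst-case weights, we prove upper and lower bounds that are both doubly exponential in $r$.

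## I. Introduction

Posts, spikes and infections are events that trigger further events at neighboring nodes of a network. Li, Xie, Farajtabar, Verma and Song [1] cast the detection of changes in such systems as a sequential test between Hawkes processes. Their statistic uses the event times at all nodes. In practice most nodes go unrecorded. The Twitter experiments in [1] follow only 30 to 50 followers of each account, and outbreaks are tracked through small groups of sentinels [3].

Case 4 of [1] suggests that local observation misses much. There the influence structure changes while the event rates hardly move, and a node-by-node baseline fails. What can the events of one node reveal about changes elsewhere, and how soon?

There are three challenges: (*i*) the number of hidden parameters within $r$ hops can grow exponentially in $r$, and their effects can cancel; (*ii*) events return through hidden nodes, so even the intensity of the recorded node is unobserved; and (*iii*) resolving the network layer by layer multiplies the order of the required correlations at every hop.

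**Our contributions.** We work under conditions (A1)–(A2) of Section II: stability, bounded in-degree, positive base rates and, near the recorded node, self-excitation and separated incoming weights. Cycles, reciprocal edges and arbitrary out-degrees are allowed. The post-change graph and its size are unknown.

(*i*) We give a procedure that only counts how often the recorded node is silent on prescribed sets of times. Its false-alarm guarantee is non-asymptotic.

(*ii*) For randomly drawn pre-change weights, it detects every change of fixed size within $r$ hops with delay $\exp(O(r^8))\log\gamma$. If all $d$ nodes lie within $O(\log d)$ hops, this is $\exp(O(\log^8 d))\log\gamma$. The same observation time suffices to reconstruct the graph and its weights. The key step makes the order of the required correlations grow additively from hop to hop.

(*iii*) On a binary tree of depth $r$ with any weights at most $1/4$, some change of fixed size forces every procedure to have delay $\exp(\Omega(r^2/\log r))\log\gamma$. This is superpolynomial in the number of nodes.

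(*iv*) For worst-case weights the optimal delay is $\exp(2^{\Theta(r)})\log\gamma$. The lower bound uses only $3r+1$ nodes and weights from a fixed finite set.

**Related work.** The sequential procedures in [1], [2] observe all nodes. The recovery guarantees in [4], [5] concern edges between recorded nodes. For networks with latent nodes, Jin and Huang [6] identify structure from rank constraints when each latent node has suitable observed surrogates. Liu, Xu and Zhang [7] estimate one parameter, the connection probability, from part of a random network. Petrillo [8] shows that an exponential Hawkes process is also a Cox process, so some assumption on the hidden part is unavoidable. We know of no earlier bound on the time needed to detect an arbitrary change among hidden nodes.

Several ideas come from other areas. We use Lie brackets as in nonlinear control [9], and Prony's method for finite mixtures. Albertini and Sontag [10] proved a qualitative uniqueness theorem for recurrent neural networks in which every unit receives input. Identification from short windows for generic parameters is known for hidden Markov models [11]; see [12] for sample complexity. Our doubly exponential example uses repeated squaring, a device familiar from the complexity theory of branching processes [13].

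Section II presents the model, Section III the procedure and Section IV the delay bounds. Section V summarizes. All proofs are in the Appendix.

## II. Model and Formulation

### A. Hawkes network with one sensor

A network $\mathcal N$ has finitely many nodes, base rates $\mu_i$ and a nonnegative influence matrix $A=[\alpha_{ij}]$. Its intensities are
$$\lambda^i_t=\mu_i+\sum_j\alpha_{ij}\int_0^{t}e^{-(t-s)}\,dN^j_s .$$
The decay rate is known and fixes the unit of time. Only one node $o$, the *sensor*, is recorded.

Call $j$ a *parent* of $i$ if $\alpha_{ij}>0$, allowing $j=i$. The *depth* of $j$ is the length of a shortest path of influence from $j$ to $o$. Let $B_\ell$ be the set of nodes of depth at most $\ell$.

Fix integers $b\ge2$, $r\ge1$ and a number $0<\eta\le 1/2$. A network is *admissible* if:

**(A1)** Every node $i$ has at most $b$ parents, $\sum_j\alpha_{ij}\le1-\eta$, and $\eta\le\mu_i\le1/\eta$.

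**(A2)** For every $i\in B_r$ we have $\alpha_{ii}>0$. The numbers $0$, $2\alpha_{ii}$ and $\alpha_{ik}$, one for each parent $k$ of $i$, are pairwise at least $\eta$ apart.

Thus $|B_\ell|\le b^\ell$ for $\ell\le r+1$. The stationary rates $\rho=(I-A)^{-1}\mu$ lie in $[\eta,\eta^{-2}]$.

### B. Changes and performance metrics

At an unknown time $\kappa$, the known network $\mathcal N$ is replaced by an unknown network $\mathcal N'$. As in [1], [2], the new network starts from an empty history. Primes always refer to $\mathcal N'$.

Relabeling hidden nodes has no effect on the sensor, so we measure changes up to relabeling. For a bijection $j\mapsto j'$ from $B_{r+1}$ to $B'_{r+1}$ that fixes the sensor, consider
$$\max_{i\in B_r,\;k\in B_{r+1}}\max\{|\mu_i-\mu'_{i'}|,\ |\alpha_{ik}-\alpha'_{i'k'}|\}.$$
Let $\operatorname{dist}_r(\mathcal N,\mathcal N')$ be the minimum over such bijections, capped at $1$, and let it be $1$ if there is none. Suppose two admissible networks have the same nodes and all parameters differ by less than $\eta/2$. Then (A2) makes the identity optimal, and $\operatorname{dist}_r$ is the largest change in a base rate or incoming weight in $B_r$.

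A procedure is a stopping time $T$ based on the sensor's events. Under no change we require, for a given $\gamma\ge2$,
$$\mathbb P_\infty\{T\le t\}\le t/(2\gamma)\qquad\text{for all }t\ge0. \tag{1}$$
This implies that the average run length is at least $\gamma$. The expected detection delay is Lorden's,
$$\mathrm{EDD}=\sup_\kappa\operatorname{ess\,sup}\mathbb E_\kappa[(T-\kappa)^+\mid\mathcal H_\kappa],$$
where $\mathcal H_\kappa$ is the history before $\kappa$.

### C. Silence probabilities

For a finite union of bounded intervals $S$, let $p(S)$ be the probability that the stationary network has no sensor event in $S$.

We compute it from the cluster representation [14]. Immigrants arrive at node $k$ as a Poisson process of rate $\mu_k$. Independently, each event at $k$ has a Poisson$(\alpha_{ik})$ number of children at each node $i$, after independent unit exponential delays. For a vector $u$ indexed by the nodes, put
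$$g_k(u)=\exp\Big(\sum_i\alpha_{ik}u_i\Big),\qquad F=\sum_k(g_k-1-u_k)\,\partial_k ,$$
where $\partial_k=\partial/\partial u_k$. We identify vector fields with differential operators, and write $\mathrm{ad}_PR=[P,R]=PR-RP$.

Let $G_k(t)$ be the probability that an event at node $k$ and time $t$, together with its descendants, puts no sensor event in $S$. Set $u_k(t)=\int_t^\infty e^{-(s-t)}(G_k(s)-1)\,ds$. Then $G_k(t)=g_k(u(t))$, except that $G_o(t)=0$ for $t\in S$. So in reversed time $u$ starts at $0$, follows $F-g_o\partial_o$ on $S$, and follows $F$ elsewhere. Summing over immigrants gives
$$\log p(S)=\sum_k\mu_k\int(G_k(t)-1)\,dt=\int\mu\cdot u(t)\,dt. \tag{2}$$

## III. Sequential change-point detection

The procedure has two parameters, an integer $M$ and a gap $v\in(0,1]$, which are chosen in Section IV. Let $J=\lceil 8M/(\eta^2v)\rceil$. Let $\mathcal S$ be the family of unions of at most $M$ intervals in $[0,1]$ whose endpoints are multiples of $1/J$, so that $|\mathcal S|\le(J+1)^{2M}$. The window length is
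$$L=\big\lceil 2048\,\eta^{-4}v^{-2}\log(4\gamma|\mathcal S|)\big\rceil. \tag{3}$$

**Algorithm 1 (Online detection from silences).**

1. Compute $p(S)$ for every $S\in\mathcal S$ from (2).
2. At each integer time $n\ge L$, let $\hat p_n(S)$ be the fraction of $i\in\{n-L,\dots,n-1\}$ for which the sensor has no event in $i+S$.
3. Stop as soon as $|\hat p_n(S)-p(S)|\ge v/4$ for some $S\in\mathcal S$.

*Remark 1 (Distributed implementation).* With $s$ sensors, each can run Algorithm 1 with $s\gamma$ in place of $\gamma$. The first alarm satisfies (1), and no event times are exchanged.

## IV. Theoretical detection delay

### A. Upper bounds

The delay depends on a condition number of the pre-change weights. Define
$$Z_0=\partial_o,\qquad Z_{\ell+1}=[Z_\ell,F].$$
For a node $j$ of depth $\ell<r$, let $\mathcal P_j$ be its set of parents of depth $\ell+1$. When $\mathcal P_j$ is nonempty, form the Wronskian
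$$\mathrm{Wr}_j=\det\big[(Z_\ell^{\,q}g_k)(0)\big]_{0\le q<|\mathcal P_j|,\;k\in \mathcal P_j}.$$
Let $\tau$ be the minimum of $1$ and all the numbers $|\mathrm{Wr}_j|$. Each determinant has size less than $b$, however large the network is.

The following lemma is the key to our results.

**Lemma 1 (Every change moves a silence probability).** *There are integers $C_1,C_2$, depending only on $b$, with the following property. Choose either*

*(a) $M=C_1r^3$ and $K=\big((2r)^r/(\eta\tau)\big)^{C_2r^6}$, provided $\tau>0$; or*

*(b) $M=C_1^{\,r}$ and $K=\eta^{-C_2^{\,r}}$.*

*If $\mathcal N,\mathcal N'$ are admissible and $\operatorname{dist}_r(\mathcal N,\mathcal N')\ge\delta>0$, then some union $S\subset[0,1]$ of at most $M$ intervals satisfies*
$$|p(S)-p'(S)|\ge v:=\frac{\delta}{K\,(\log(e/\delta))^{2M}}. \tag{4}$$

**Theorem 1 (False alarms and delay).** *Let $\mathcal N$ be admissible and $0<\delta\le1$. Take $M,K,v$ from either case of Lemma 1. Then Algorithm 1 satisfies (1). For every admissible $\mathcal N'$ with $\operatorname{dist}_r(\mathcal N,\mathcal N')\ge\delta$,*
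$$\mathrm{EDD}\le K^3\,\delta^{-2}\,(\log(e/\delta))^{4M+1}\log\gamma .$$

Case (b) covers all admissible weights. Case (a) gives a far smaller bound for typical weights, on every graph.

**Theorem 2 (Typical weights).** *Fix a directed graph with a loop at every node and in-degrees at most $b$. Draw its weights independently from densities on $[0,1]$ bounded by $\Gamma$. For $0<\omega<1$, with probability at least $1-\omega$,*
$$\tau\ge\Big(\frac{\omega}{4\Gamma r\,b^{r+2}}\Big)^{b^2r},$$
*and (A2) holds for every $\eta\le\omega/(2\Gamma(b+2)^2b^r)$. On this event, case (a) has*
$$\log K\le C\,r^7\Big(r+\log\frac{\Gamma}{\omega\eta}\Big),$$
*where $C$ depends only on $b$.*

Admissibility is preserved when $\eta$ is decreased. Theorems 1 and 2 therefore give the following.

**Corollary 1 (One sensor for a whole network).** *In Theorem 2, suppose that all $d\ge2$ nodes have depth at most $r\le c\log d$ and that (A1) holds almost surely. Suppose $\Gamma$, $1/\eta$, $1/\delta$ and $1/\omega$ are at most $d^c$. With probability at least $1-\omega$, Algorithm 1 can be tuned to satisfy (1) and*
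$$\mathrm{EDD}\le\exp(C\log^8d)\,\log\gamma$$
*simultaneously for all admissible $\mathcal N'$ at distance at least $\delta$. Here $C$ depends only on $b$ and $c$.*

*Remark 2 (Reconstruction).* Suppose $\mathcal N$ is unknown and is observed for time $L$. In case (a), use a lower bound in place of $\tau$. Choose any admissible network whose silence probabilities are at distance less than $v/4$ from the observed frequencies on $\mathcal S$. By Appendix B, with probability at least $1-1/(2\gamma)$ such a network exists and every such network is within $\delta$ of $\mathcal N$. For $\delta\le\eta$ this recovers all edges into $B_r$. We make no claim about the cost of finding the fit.

### B. Lower bounds

**Theorem 3 (Limits of one sensor).** *The following bounds hold for every procedure satisfying (1), even one that knows $\mathcal N'$, once $\gamma$ is large enough in terms of $r$.*

*(i) Let $\mathcal N$ be a complete binary tree of depth $r\ge r_0$, directed toward the sensor at its root, with a loop at every node. Let its weights be arbitrary in $(0,1/4]$ and its base rates be $1/2$. There is a network $\mathcal N'$ with the same weights, base rates in $[1/4,3/4]$ and $\operatorname{dist}_r(\mathcal N,\mathcal N')\ge1/4$, for which*
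$$\mathrm{EDD}\ge\exp(c\,r^2/\log r)\,\log\gamma .$$
*Here $r_0$ and $c>0$ are absolute constants.*

*(ii) For every $r$ there are two networks on $3r+1$ nodes, admissible with $b=4$ and $\eta=0.01$, that differ only in three base rates and have $\operatorname{dist}_r\ge1/5$, for which*
$$\mathrm{EDD}\ge\tfrac1{16}\,2^{2^r}\log\gamma .$$

Part (i) shows that Corollary 1 cannot be made polynomial. Part (ii) shows that case (b) has the right form, and that separation alone cannot replace the randomness in Theorem 2.

## V. Summary

For admissible Hawkes networks, the event times of one node reveal every change within $r$ hops, up to relabeling. The delay is exponential in a polynomial of $r$ for typical weights, and doubly exponential in $r$ in the worst case.

For typical weights a gap remains between $r^2/\log r$ and $r^8$ in the exponent. Our constants are large, so the results describe what is possible rather than a procedure ready for use. Unknown kernels, tied weights and nodes without self-excitation are not covered.

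## Appendix A. Proof of Lemma 1

We show that close silence probabilities force the two networks to match, one layer at a time. Throughout, $C$ denotes constants that depend only on $b$; in particular they do not depend on $M$ or on the layer. All balls are complex $\ell^1$ balls centered at the origin.

### 1) From silence probabilities to derivatives

By (A1), $\sum_k|g_k-1|\le\exp((1-\eta)\|u\|_1)-1$. Hence a trajectory of $F$ started in the ball of radius $\eta/2$ satisfies $\|u(t)\|_1\le e^{-\eta t/2}\|u(0)\|_1$. Define
$$V(u(0))=\int_0^\infty\mu\cdot u(t)\,dt .$$
On that ball $V$ is holomorphic and $|V|\le1/\eta$. Linearizing the flow gives $\partial_kV(0)=\rho_k$.

We run both networks together, in coordinates $(u,u',y)$ with $y$ a scalar. Put
$$X=F+F'+(\mu\cdot u-\mu'\cdot u')\,\partial_y,\qquad Y_o=g_o\partial_o+g'_o\partial'_o,\qquad \Delta=y+V(u)-V'(u').$$
For a function $f$ holomorphic near the origin, define two seminorms:

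- $\|f\|_m$ is the maximum of $|(P_1\cdots P_qf)(0)|$ over $0\le q\le m$ and $P_i\in\{X,Y_o\}$;
- $|f|_m$ is the largest modulus at $0$ of a partial derivative of $f$ of order at most $m$.

**Lemma 2.** *Suppose $|p(S)-p'(S)|\le v\le1$ for all unions $S\subset[0,1]$ of at most $M$ intervals. With $n_*=M+\lceil\log_2(3/(\eta v))\rceil$,*
$$\|\Delta\|_M\le3v\,(48Mn_*^2/\eta^2)^M .$$

*Proof.* Take $q\le M$ and $P_i\in\{X,X-Y_o\}$. Start at the origin and follow $P_1,\dots,P_q$ in turn, for times $t_1,\dots,t_q$. Let $\psi(t)$ be the final value of $\Delta$. Then
$$(P_1\cdots P_q\Delta)(0)=\partial_{t_1}\cdots\partial_{t_q}\psi(0).$$

In the ball of radius $\eta/2$, the speeds of $u$ and $u'$ are less than $2$. So $\psi$ is holomorphic and bounded by $3/\eta$ for complex times $|t_i|\le R:=\eta^2/(6M)$.

For real $t\in[0,R/2]^q$, equation (2) gives $\psi(t)=\log p(S)-\log p'(S)$. Here $S$ is a union of at most $q$ intervals, contained in an interval of length $\eta^2/12$. Both probabilities exceed $1/2$, so $|\psi|\le2v$ on this cube.

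By Cauchy's estimate, the Taylor polynomial of $\psi$ of total degree $n_*$ differs from $\psi$ on the cube by at most $(3/\eta)2^{-n_*}\le v$. Markov's inequality for polynomials, applied once in each variable, bounds the mixed derivative by $3v(4n_*^2/R)^q$. Expanding each $Y_o$ as $X-(X-Y_o)$ costs a further factor $2^M$. ∎

It remains to bound $\operatorname{dist}_r$ by $\|\Delta\|_M$.

### 2) The cost of an operator

Set
$$Q=(3M)^r/(\eta\tau),\qquad H=Q^M,$$
with $\tau$ replaced by $1$ in case (b). Call a function *tame* if it is holomorphic and bounded by $Q^C$ on the ball of radius $Q^{-C}$.

A bounded number of sums, products and partial derivatives preserves tameness. So does taking $1/f$ when $|f(0)|\ge Q^{-C}$. The functions $g_k^{\pm1}$, $\partial_kV$, their primed versions and $\Delta$ are tame.

The coefficients of $Z_\ell$ are also tame for $\ell\le r$. Indeed, $F$ is bounded by $C$ in $\ell^1$ norm on the unit ball. If we shrink the radius by $1/(2r)$ at each bracket, Cauchy's estimate bounds $Z_\ell$ by $(Cr)^r$ on the ball of radius $1/2$.

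We record three facts for $m\le M$.

- A tame $f$ has $|f|_M\le H^C$, by Cauchy's estimate.
- Both seminorms are submultiplicative up to a factor $2^m$, by Leibniz's rule.
- For every $f$, we have $\|f\|_m\le H^C|f|_m$, and $|Xf|_m,\,|Y_of|_m\le H^C|f|_{m+1}$.

For the last fact, replace $f$ by its Taylor polynomial of degree $m$ or $m+1$. On the unit ball this is bounded by $e|f|_m$ or $e|f|_{m+1}$, and the two fields are bounded by $C/\eta$. Then apply Cauchy's estimate.

A *level* is a pair $(\bar M,\varepsilon)$ with $\bar M\le M$ and $\varepsilon\ge\|\Delta\|_M$. An operator $P$ has *cost* $(n,\Lambda)$ at this level if, for all $f$ and all $m\ge0$ with $m+n\le\bar M$,
$$\|Pf\|_m\le\Lambda\big(\|f\|_{m+n}+\varepsilon|f|_{m+n}\big),\qquad |Pf|_m\le\Lambda|f|_{m+n}.$$
This remains true when $n$, $\Lambda$ or $\varepsilon$ is increased, or $\bar M$ is decreased. The three facts give the following rules.

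**(R1)** $X$ and $Y_o$ have cost $(1,H^C)$. Multiplication by a tame function has cost $(0,H^C)$.

**(R2)** A sum has cost $(\max(n_1,n_2),\Lambda_1+\Lambda_2)$. A composition has cost $(n_1+n_2,2\Lambda_1\Lambda_2)$.

**(R3)** If $f$ is tame and $\|f\|_{\bar M}\le\varepsilon$, then $f\partial$ has cost $(1,H^C)$ for every coordinate derivative $\partial$.

**(R4)** If $P$ has cost $(n,\Lambda)$, then $\|P\Delta\|_{\bar M-n}\le H^C\Lambda\varepsilon$.

In Lemmas 3–5 we assume, for a sufficiently large $C$, that
$$n\ge1,\qquad\Lambda\ge H,\qquad\bar M\ge Cn,\qquad\Lambda^C\varepsilon\le1. \tag{5}$$
Since $H\ge3/\eta$, the error terms below are then smaller than any prescribed power of $\eta$. We verify (5) in part 6.

### 3) Matching one node

**Lemma 3.** *Let $j\in B_r$ and $j'\in B_r'$. Suppose $Y=g_j\partial_j+g'_{j'}\partial'_{j'}$ has cost $(n,\Lambda)$ at level $(\bar M,\varepsilon)$. Then*
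$$|\alpha_{jj}-\alpha'_{j'j'}|\le\Lambda^C\varepsilon,\qquad\|g_j-g'_{j'}\|_{\bar M-Cn}\le\Lambda^C\varepsilon. \tag{6}$$
*Moreover, $D_j=\partial_j+\partial'_{j'}$ has cost $(n,H^C\Lambda)$ at level $(\bar M-Cn,\Lambda^C\varepsilon)$.*

*Proof. Step 1: an explicit formula.* First consider $\mathcal N$ alone. To a field $P=\sum_i P^i(u)\partial_i+P^y(u)\partial_y$ attach the function
$$h_P(u,z)=\sum_i z_iP^i(u)+P^y(u).$$
Then $P(y+V)=h_P(u,\nabla V)$. Direct differentiation gives $h_{[g_j\partial_j,P]}=\tilde Yh_P$, where
$$\tilde Y=g_j\Big(\partial_j-z_j\sum_i\alpha_{ij}\,\partial/\partial z_i\Big).$$

Write $a=\alpha_{jj}$, $\sigma=ag_j$, $\xi=1-\sigma s$ and $\chi_k=\alpha_{jk}/a$. The flow of $\tilde Y$ preserves $z_jg_j$. In time $s$ it sends
$$u_j\mapsto u_j-\tfrac1a\log\xi,\qquad z_i\mapsto z_i-\tfrac{\alpha_{ij}z_j}{a}(1-\xi),\qquad g_k\mapsto g_k\,\xi^{-\chi_k},$$
and fixes the other $u_i$.

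Take $P=F+(\mu\cdot u)\partial_y$. Along this flow, $h_P$ equals an affine function of $s$ plus
$$-\frac{\mu_j-z_j\xi}{a}\log\xi+\sum_{k}\Big(z_k-\frac{\alpha_{kj}z_j}{a}(1-\xi)\Big)g_k\,\xi^{-\chi_k},$$
where $k$ runs over the parents of $j$ other than $j$. Put $z=\nabla V$ and differentiate twice in $s$. The result is a sum of at most $2b$ terms,
$$\Phi(s)=\sum_lc_l\,(1-\sigma s)^{-e_l},\qquad e_0=2,\quad c_0=a\mu_jg_j^2 .$$
The coefficients $c_l$ are tame, with $|c_l(0)|\le\eta^{-C}$. The exponents with $l\ne0$ are the constants $1$, $1+\chi_k$ and $2+\chi_k$. By (A2), they lie in $[1,3/\eta]$ and are at distance at least $\eta$ from both $2$ and $3$.

Define $\Phi'$ in the same way from $\mathcal N'$. Let $E_q$ be the $q$-th derivative of $\Phi-\Phi'$ at $s=0$. The primed and unprimed fields commute, so $E_q=(\mathrm{ad}_Y^{\,q+2}X)\Delta$. By (R2) and (R4),
$$\|E_q\|_{\bar M-Cn}\le\Lambda^C\varepsilon\qquad(q\le C). \tag{7}$$

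*Step 2: a rough bound at the origin.* Regard the $E_q$ as polynomials in the complex variables $\sigma,\sigma',c_l,c_l',e_l'$ and $e_l$ $(l\ne0)$. We claim that
$$\Pi=\sigma(\sigma-\sigma')\,c_0\prod_{l\ne0}(e_l-2)$$
vanishes wherever all $E_q$ vanish.

Suppose not. Then $\Phi=\Phi'$ near $s=0$, and since $\sigma\ne\sigma'$ this function continues holomorphically to $\xi=0$. Applying $\prod_{l\ne0}(\xi\partial_\xi+e_l)$ to it leaves a nonzero multiple of $\xi^{-2}$, a contradiction.

By Hilbert's Nullstellensatz, a power of $\Pi$ is a polynomial combination of finitely many $E_q$. This identity depends only on the numbers of terms in $\Phi$ and $\Phi'$. Evaluating it at the origin and using (7) gives $|a-a'|^C\le\Lambda^C\varepsilon$. By (5), $|a-a'|$ is therefore smaller than any prescribed power of $\eta$.

*Step 3: a linear bound.* Let $\theta=\sigma'/\sigma-1$. This is tame, and $\theta(0)=a'/a-1$ is small by Step 2. Substituting $s=(1-e^{-x})/\sigma'$ gives
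$$\Phi-\Phi'=\sum_lc_l(1+\theta)^{e_l}\,e^{e_lx}\,(1+\theta e^x)^{-e_l}-\sum_lc_l'\,e^{e_l'x}.$$
Apply $\pi(d/dx)$ at $x=0$, where
$$\pi(t)=\prod_l(t-e_l)\prod_l(t-e_l')\prod_{l\ne0}(t-e_l-1).$$
On the left we get a combination of $E_0,\dots,E_{6b}$ with tame coefficients. On the right we get $\theta U$, where
$$U=-2c_0(1+\theta)^2\pi(3)+\sum_lc_l(1+\theta)^{e_l}\sum_{q\ge2}\binom{-e_l}{q}\pi(e_l+q)\,\theta^{q-1}.$$

Since $\big|\binom{-e_l}{q}\big|\le(3/\eta)^q$, each inner series is at most $\eta^{-C}|\theta|$ in modulus when $|\theta|\le\eta/10$. Also $c_0(0)\ge\eta^2$ and $|\pi(3)|\ge\eta^{6b}$. Thus $U$ is tame and $|U(0)|\ge\eta^C$, so $1/U$ is tame.

Now (7) gives $\|\theta\|_{\bar M-Cn}\le\Lambda^C\varepsilon$. Both bounds in (6) follow, because
$$a'-a=a\,\theta(0),\qquad g'_{j'}-g_j=(a/a')\,g_j\,(\theta-\theta(0)).$$
Finally, $D_j=g_j^{-1}\big(Y+(g_j-g'_{j'})\partial'_{j'}\big)$, and (R1)–(R3) give its cost. ∎

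### 4) Matching the parents

Say that *stage $\ell$* holds with cost $(n,\Lambda)$ at level $(\bar M,\varepsilon)$ if there is a bijection $j\mapsto j'$ from $B_\ell$ to $B'_\ell$, fixing the sensor, such that every $D_j$ has this cost and $|\alpha_{jj}-\alpha'_{j'j'}|\le\varepsilon$.

**Lemma 4.** *Suppose stage $\ell\le r$ holds. Then its bijection extends to $B_{\ell+1}\to B'_{\ell+1}$, with*
$$|\alpha_{ik}-\alpha'_{i'k'}|+|\mu_i-\mu'_{i'}|\le\Lambda^C\varepsilon\qquad(i\in B_\ell,\ k\in B_{\ell+1}). \tag{8}$$
*For $k\in B_{\ell+1}$, the field $Y_k=g_k\partial_k+g'_{k'}\partial'_{k'}$ has cost $(Cn,\Lambda^C)$ at level $(\bar M,\Lambda^C\varepsilon)$.*

*Proof.* Fix $j\in B_\ell$. Let $\pi$ be a polynomial divisible by $t^2$, of degree at most $C$, with coefficients at most $\eta^{-C}$ in modulus. Then
$$\pi(\mathrm{ad}_{D_j})X=\sum_k\pi(\alpha_{jk})\,g_k\partial_k+\sum_k\pi(\alpha'_{j'k})\,g'_k\partial'_k \tag{9}$$
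has cost $(Cn,\Lambda^C)$. Apply it to $\Delta$ and evaluate at the origin. By (R4),
$$\Big|\sum_k\pi(\alpha_{jk})\rho_k-\sum_k\pi(\alpha'_{j'k})\rho_k'\Big|\le\Lambda^C\varepsilon. \tag{10}$$

Let $k$ be a parent of $j$. Suppose no weight in row $j'$ is at distance less than $\eta/2$ from $\alpha_{jk}$. Choose $\pi$ equal to $1$ at $\alpha_{jk}$ and $0$ at all other weights of the two rows. Then (10) contradicts $\rho_k\ge\eta$.

So there is a parent $k'$ of $j'$ with $|\alpha_{jk}-\alpha'_{j'k'}|<\eta/2$, and it is unique by (A2). By symmetry, this pairs the parents of $j$ bijectively with those of $j'$.

All remaining weights of the two rows are at distance at least $\eta/2$ from $\alpha_{jk}$. Choose a polynomial $\pi_0$ of the above type that vanishes at them and has $\pi_0(\alpha_{jk})=1$. Using $\pi(t)=(t-\alpha'_{j'k'})\pi_0(t)$ in (10) gives
$$|\alpha_{jk}-\alpha'_{j'k'}|\le\Lambda^C\varepsilon .$$
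Hence $|\pi_0(\alpha'_{j'k'})-1|\le\Lambda^C\varepsilon$. Equation (9) with $\pi_0$, together with (R3), gives the stated cost of $Y_k$.

Next let $i\in B_\ell$ be arbitrary. Applying $Y_k$ and $[D_i,Y_k]$ to $\Delta$ at the origin gives
$$|\rho_k-\rho'_{k'}|+|\alpha_{ik}\rho_k-\alpha'_{i'k'}\rho'_{k'}|\le\Lambda^C\varepsilon .$$
Therefore $|\alpha_{ik}-\alpha'_{i'k'}|\le\Lambda^C\varepsilon$. In particular, if $k$ is a parent of $i$, or $k'$ is a parent of $i'$, then the pairing through $i$ also pairs $k$ with $k'$.

The pairings thus combine into a bijection $B_{\ell+1}\to B'_{\ell+1}$. It extends the old one, because the loop at $j$ is paired with the loop at $j'$. The bound on base rates follows from $\mu_i=\rho_i-\sum_k\alpha_{ik}\rho_k$. ∎

For $\ell<r$, apply Lemma 3 to each $Y_k$. We obtain stage $\ell+1$, with
$$\text{cost }(Cn,\Lambda^C)\quad\text{at level }(\bar M-Cn,\ \Lambda^C\varepsilon). \tag{11}$$
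We choose the constants so that, at this level, (R3) applies to the differences in (8) and to $g_k-g'_{k'}$ for all $k\in B_{\ell+1}$.

### 5) Making the growth additive

The cost in (11) grows geometrically because (9) composes $D_j$ with itself. Once the parents are matched, we can rebuild $D_k$ so that each composition contains at most one of the expensive fields $D_i$.

**Lemma 5.** *In case (a), the cost in (11) can be replaced, at the same level, by*
$$\big(n+b(\ell+1),\ H^{C(\ell+1)}\Lambda\big).$$

*Proof.* For a field $P=\sum_{i\in B_{\ell+1}}P^i(u)\partial_i$, write $\overline P=\sum_i P^i(u)D_i$. This operation preserves brackets. For $i\in B_\ell$,
$$[D_i,X]=-D_i+\sum_k\alpha_{ik}g_kD_k+R_i, \tag{12}$$
where
$$R_i=\sum_k(\alpha'_{i'k'}g'_{k'}-\alpha_{ik}g_k)\,\partial'_{k'}+(\mu_i-\mu'_{i'})\,\partial_y .$$
By (R3), $R_i$ has cost $(1,H^C)$.

By induction, $Z_q$ has components only in $B_q$. For $q<\ell$, equation (12) gives
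$$\overline{Z_{q+1}}=[\overline{Z_q},X]-\sum_{i\in B_q}Z_q^i\,R_i .$$
The coefficients $Z^i_q$ are tame, and there are at most $b^r\le H^C$ of them. The field $\overline{Z_0}=D_o$ has cost $(1,H^C)$, by Lemma 3 applied to $Y_o$. Hence $\overline{Z_\ell}$ has cost $(\ell+1,H^{C(\ell+1)})$, whatever $n$ and $\Lambda$ are.

Fix $j$ of depth $\ell$ with $\mathcal P_j$ nonempty. Write $Z=Z_\ell=\sum_{i\in B_\ell}\zeta_i\partial_i$, and put
$$W_q=\sum_{k\in\mathcal P_j}\alpha_{jk}\,(Z^qg_k)\,\partial_k .$$
By (12), $\overline{W_0}$ has cost $(n+1,H^C\Lambda)$. Moreover,
$$\overline{W_{q+1}}=[\overline Z,\overline{W_q}]+\sum_{i\in B_\ell}(W_q\zeta_i)\,D_i .$$
So for $q<b$, the field $\overline{W_q}$ has cost $\big(n+1+q(\ell+1),\,H^{C(\ell+1)}\Lambda\big)$.

The matrix $[Z^qg_k]$, with $q<|\mathcal P_j|$ and $k\in\mathcal P_j$, has tame entries. Its determinant at the origin is $\mathrm{Wr}_j$, and $|\mathrm{Wr}_j|\ge\tau\ge1/Q$. Its inverse is therefore tame. Since $\alpha_{jk}\ge\eta$, each $D_k$ with $k\in\mathcal P_j$ is a combination of the $\overline{W_q}$ with tame coefficients.

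Every node of depth $\ell+1$ lies in some $\mathcal P_j$. The nodes of $B_\ell$ keep their old cost. ∎

### 6) Conclusion

Lemma 3, applied to $Y_o$, gives stage $0$ with cost $(1,H^C)$ at level $(M-C,\,H^C\|\Delta\|_M)$. Iterate up to stage $r$, and then apply Lemma 4 once more. Write $(n_\ell,\Lambda_\ell)$ for the cost at stage $\ell$.

- In case (a), Lemma 5 gives $n_\ell\le b(\ell+1)^2$ and $\Lambda_\ell\le H^{C(\ell+1)^2}$.
- In case (b), equation (11) gives $n_\ell\le C^\ell$ and $\Lambda_\ell\le H^{C^{\ell+1}}$.

In total, $\bar M$ drops by at most $C\sum_{\ell\le r}n_\ell$. Taking $C_1$ large therefore ensures $\bar M\ge Cn$ throughout. The error $\varepsilon$ is multiplied by at most $\prod_{\ell\le r}\Lambda_\ell^C$. Thus (8) yields
$$\operatorname{dist}_r(\mathcal N,\mathcal N')\le K_*\|\Delta\|_M,\qquad K_*=\begin{cases}H^{Cr^3}&\text{in case (a)},\\ H^{C^r}&\text{in case (b)}.\end{cases} \tag{13}$$
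Here we may assume $K_*\|\Delta\|_M<1$, since otherwise (13) is trivial. With $C$ large, this supplies the last condition of (5) at every step.

Choose $C_2$ so that $K\ge K_*^{C'}$ for a large constant $C'$. Suppose (4) fails for every $S$. Lemma 2 then applies, with $n_*\le C\log(e/\delta)\log K$. Together with (13) it gives
$$\operatorname{dist}_r(\mathcal N,\mathcal N')\le\delta\cdot\frac{3K_*\,(CM\eta^{-2}\log^2K)^M}{K}.$$
Write $K=x^M$, so that $x\ge Q^{C'}$ and $K_*\le x^{M/C'}$. The fraction is at most $\big(CQ^3x^{1/C'-1}\log^2x\big)^M$, which is less than $1$ for large $C'$. This contradicts $\operatorname{dist}_r\ge\delta$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 6.** *Let a network satisfying (A1) start empty. Let $\hat p(S)$ be the frequency of silence over any $n$ consecutive unit blocks after the start. If $n\ge8/(\eta^3v)$, then*
$$\mathbb P\{|\hat p(S)-p(S)|\ge v/4\}\le2\exp(-n\eta^4v^2/2048).$$

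*Proof.* The stationary process is obtained by adding the clusters of earlier immigrants. Their expected number of sensor events after the start is
$$\int_0^\infty\big(e^{-(I-A)t}(\rho-\mu)\big)_o\,dt\le\eta^{-3}.$$
So $|\mathbb E\hat p(S)-p(S)|\le v/8$.

The count $f=n\hat p(S)$ is a bounded function of the Poisson process of clusters. Let $\nu$ be its intensity measure, and let $\nabla_xf$ be the change in $f$ when cluster $x$ is added. Then $|\nabla_xf|\le k(x)$, the number of sensor events of $x$ in the $n$ blocks. Wu's inequality [15] states that
$$\operatorname{Ent}(e^{f})\le\mathbb E\Big[e^f\int\big(\nabla_xf\,e^{\nabla_xf}-e^{\nabla_xf}+1\big)\,\nu(dx)\Big],$$
where $\operatorname{Ent}(e^f)=\mathbb E[fe^f]-\mathbb E[e^f]\log\mathbb E[e^f]$. Apply it to $\pm\theta f$ and integrate in $\theta$ (Herbst's argument). With $\phi(t)=e^t-1-t$ and $\theta>0$, this gives
$$\log\mathbb Ee^{\pm\theta(f-\mathbb Ef)}\le\int\phi(\theta k)\,d\nu\le n\sum_j\mu_j\,\mathbb E\,\phi(\theta k_j).$$
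Here $k_j$ is the total number of sensor events in a cluster started at $j$. The second inequality uses $\phi(\theta k)\le(k/k_j)\phi(\theta k_j)$, and the fact that $k$ integrates to at most $nk_j$ over the starting time of the cluster.

Let $\theta_0=\eta^2/4$. Let $x_q=\sum_j(\mathbb Ee^{\theta_0k_j}-1)$, computed for clusters cut to their first $q$ generations, so that $x_0=0$. The branching property and (A1) give
$$x_{q+1}\le\exp\big(\theta_0+(1-\eta)x_q\big)-1 .$$
By induction, $x_q\le\eta/2$ for all $q$. For $\theta\le\theta_0$ we have $\phi(\theta k)\le(\theta/\theta_0)^2(e^{\theta_0k}-1)$. So the logarithm above is at most $8n\theta^2/\eta^4$. Chernoff's bound for a deviation $nv/8$, with $\theta=\eta^4v/128$, finishes the proof. ∎

*False alarms.* By Lemma 6 and (3), each window raises an alarm with probability at most $1/(2\gamma)$. At most $t$ windows end by time $t$. This proves (1).

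*Delay.* Round the endpoints of the set in Lemma 1 to the grid. This changes each of $p$ and $p'$ by at most $2M/(J\eta^2)\le v/4$. Hence some $S\in\mathcal S$ has $|p(S)-p'(S)|\ge v/2$.

Consider $q$ consecutive disjoint windows starting at $\lceil\kappa\rceil$. If none raises an alarm, the frequency of silence over their union differs from $p'(S)$ by at least $v/4$. The post-change process is independent of the past. By Lemma 6, this event has conditional probability at most $2\cdot4^{-q}$. Therefore
$$\mathrm{EDD}\le1+L\Big(1+\sum_{q\ge1}2\cdot4^{-q}\Big)\le2L .$$
Finally, $\log|\mathcal S|\le CM\log(e/\delta)\log K$. Substituting (4) into (3) gives the stated bound when $C_2$ is large. ∎

## Appendix C. Proof of Theorem 2

The coefficients of $Z_\ell$ are integer polynomials in the weights, the $u_i$ and the $g_i$. Their degree in the weights is at most $\ell$, since each bracket takes one derivative. Hence $\mathrm{Wr}_j$ is an integer polynomial in the weights, of degree at most $b^2r$.

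This polynomial is nonzero. To see it, give weight $1$ to the edges of one shortest path from $j$ to $o$. Give distinct weights to the edges from $\mathcal P_j$ to $j$, and weight $0$ to all other edges. Then $g_k=e^{\alpha_{jk}u_j}$ for $k\in\mathcal P_j$.

Since $F(0)=0$, the vector $Z_\ell(0)$ is column $o$ of $(A^\top-I)^\ell$, and its $j$-th entry is $1$. So $u_j$ starts with unit speed along the trajectory of $Z_\ell$ through the origin. It follows that $\mathrm{Wr}_j$ equals the Vandermonde determinant of the weights $\alpha_{jk}$, which is nonzero.

Next, every nonzero integer polynomial $\Pi$ of degree at most $D$ in the random weights satisfies
$$\mathbb P\{|\Pi|<t^D\}\le2D\Gamma t\qquad(0<t\le1). \tag{14}$$
We prove this by induction on the number of variables. Let $D_1$ be the degree of $\Pi$ in its first variable. The leading coefficient has modulus at least $t^{D-D_1}$, except with probability $2(D-D_1)\Gamma t$. Given the other variables, the first lies within $t$ of one of the $D_1$ roots with probability at most $2D_1\Gamma t$. This proves (14).

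Apply (14) with $D=b^2r$ and $t=\omega/(4\Gamma rb^{r+2})$, and sum over at most $b^r$ nodes. The bound on $\tau$ fails with probability at most $\omega/2$.

Each pair of numbers in (A2) is closer than $\eta$ with probability at most $2\Gamma\eta$. There are at most $(b+2)^2b^r/2$ pairs, which accounts for the other $\omega/2$. The bound on $K$ follows by substitution. ∎

## Appendix D. Proof of Theorem 3

Both parts use the following form of the standard change-of-measure bound [16].

**Lemma 7.** *Let $A'=A$ and $\mu'=\mu+h$, where $h$ is supported on a set $U$ and $|h_j|\le\mu_j$. Suppose each cluster started at $j\in U$ has a discrete mark with law $\mathsf K_j$. Suppose that, given the mark, the law of its sensor times relative to its start does not depend on $j$. If $\|\sum_jh_j\mathsf K_j\|_1\le\mathcal I$, then (1) implies*
$$\mathrm{EDD}\ge\min\{\sqrt\gamma/4,\ (\log\gamma)/(8\mathcal I)\}.$$

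*Proof.* Take $\kappa=0$. The starting times and marks of the clusters from $U$ form a Poisson process. Its intensity per unit time is $\nu=\sum_{j\in U}\mu_j\mathsf K_j$ without the change, and $\nu'=\sum_{j\in U}\mu'_j\mathsf K_j$ with it. Given this process, the sensor's stream has the same law in both cases.

Since $|\nu'-\nu|\le\nu$, the relative entropy of the streams on $[0,t]$ is at most $t\sum(\nu'-\nu)^2/\nu\le t\mathcal I$.

Write $D=\mathrm{EDD}$. The event $\{T\le2D\}$ has probability at least $1/2$ with the change and at most $D/\gamma$ without it. By data processing,
$$2D\,\mathcal I\ge\tfrac12\log(\gamma/D)-\log2 .$$
If $D\le\sqrt\gamma/4$, the right side is at least $\frac14\log\gamma$. ∎

### 1) Binary trees

Fix a node $x$ of depth $\ell=\lfloor r/2\rfloor$. Let $U$ be the set of other nodes whose path to the sensor passes through $x$. For large $r$ we have $2^{r/2}<|U|\le2^r$.

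In a cluster started in $U$, call an event at $x$ an *entrance* if it was triggered from another node. Call an entrance *visible* if it has a descendant at the sensor. Each further hop multiplies the expected number of events by at most $(1/4)/(1-1/4)=1/3$. So entrances are visible independently, each with probability at most $(4/3)3^{-\ell}$.

Take as the mark the unlabeled rooted tree spanned by the first event and the visible entrances. It is empty if no entrance is visible. Given the mark, its edges carry independent unit exponential delays. Its leaves start independent clusters at $x$, conditioned to reach the sensor. So the hypothesis of Lemma 7 holds.

Let $m=\lfloor r/(8\log_2r)\rfloor$. Call a mark *small* if it has at most $r^2$ vertices and at most $m$ leaves. The contour walk of a small mark has at most $2m$ monotone runs, each shorter than $r^2$. So there are at most $r^{4m}\le2^{r/2}<|U|$ small marks.

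By linear algebra there is a vector $h$ on $U$, with $\max_j|h_j|=1/4$, such that $\sum_jh_j\mathsf K_j$ vanishes on all small marks. All pre-change base rates equal $1/2$, so $\operatorname{dist}_r\ge1/4$.

Every event has mean offspring at most $1/2$. A cluster therefore has more than $r^2$ events with probability at most $Ce^{-cr^2}$. The probability that it has at most $r^2$ entrances, more than $m$ of them visible, is at most $(2r^23^{-\ell})^{m+1}$. For large $r$ we conclude that
$$\Big\|\sum_jh_j\mathsf K_j\Big\|_1\le2^r\Big(Ce^{-cr^2}+(2r^23^{-\ell})^{m+1}\Big)\le e^{-c_1r^2/\log r},$$
with an absolute constant $c_1>0$. Lemma 7 gives part (i). ∎

### 2) Repeated squaring

Take the sensor and $r$ layers, each with three nodes indexed by $-1,0,1$. Put $(s_{-1},s_0,s_1)=(1,-2,1)$. Every node has base rate $1/2$ and a loop of weight $0.2$. The other edges are as follows.

- Node $k$ of layer $1$ excites the sensor with weight $0.05+0.02k$.
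- Node $k$ of layer $\ell+1$ excites node $i$ of layer $\ell$ with weight $0.05+0.02\,ks_i$.

The change adds $s_i/10$ to the base rate of node $i$ of layer $r$. Both networks are admissible with $b=4$ and $\eta=0.01$, and $\operatorname{dist}_r\ge1/5$.

Take as the mark the whole family tree of a cluster, labeled only by which events are at the sensor. Let $\mathsf K_{\ell,k}$ be its law from node $k$ of layer $\ell$, and put $\mathsf E_\ell=\sum_ks_k\mathsf K_{\ell,k}$. From node $k$ of layer $\ell+1$, the tree is an unlabeled root joined to a Poisson collection of trees with intensity
$$\nu_k=0.2\,\mathsf K_{\ell+1,k}+0.05\sum_i\mathsf K_{\ell,i}+0.02\,k\,\mathsf E_\ell .$$
Each $\nu_k$ has mass $0.35$.

In the convolution algebra of measures on finite multisets of trees, this collection has law $\Psi(\nu_k)$, where $\Psi(\nu)=e^{-0.35}\exp_*(\nu)$. The first two derivatives of $\Psi$ in a direction $\beta$ are $\beta*\Psi(\nu)$ and $\beta*\beta*\Psi(\nu)$. At nonnegative $\nu$ of mass $0.35$, their norms are at most $\|\beta\|_1$ and $\|\beta\|_1^2$.

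Let $\beta=(\nu_1-\nu_{-1})/2$ and $\bar\nu=(\nu_1+\nu_{-1})/2$. The first derivative bound gives $\|\mathsf K_{\ell+1,1}-\mathsf K_{\ell+1,-1}\|_1\le2\|\beta\|_1$. Hence
$$\|\beta\|_1\le0.2\|\beta\|_1+0.02\|\mathsf E_\ell\|_1,\qquad\text{so}\qquad\|\beta\|_1\le\|\mathsf E_\ell\|_1/40 .$$
Also $\bar\nu-\nu_0=0.1\,\mathsf E_{\ell+1}$. Therefore
$$\begin{aligned}\|\mathsf E_{\ell+1}\|_1&\le\|\Psi(\nu_1)+\Psi(\nu_{-1})-2\Psi(\bar\nu)\|_1+2\|\Psi(\bar\nu)-\Psi(\nu_0)\|_1\\&\le\|\beta\|_1^2+0.2\,\|\mathsf E_{\ell+1}\|_1 .\end{aligned}$$
It follows that $\|\mathsf E_{\ell+1}\|_1\le\|\mathsf E_\ell\|_1^2/1280$. Since $\|\mathsf E_1\|_1\le4$, induction gives $\|\mathsf E_r\|_1\le16\cdot2^{-2^r}$. Lemma 7 applies with $\mathcal I=2\cdot2^{-2^r}$ and gives part (ii). ∎
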